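# Second order regular lifts of convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a convex set can be made second order regular by adding finitely many variables, that is, whether it is an affine image of a closed convex set that is second order regular at every point. The answer is positive for all compact convex sets in the plane and for all strictly convex bodies. It is negative in general. For even $d$, the closed cone of moments of degree at most $d$ in $n$ variables has such a lift only in Hilbert's cases $n=1$, $d=2$ and $(n,d)=(2,4)$. In the other cases every closed convex lift, semialgebraic or not, has a tangent ray that moves away from it at least as fast as a multiple of $t^{3/2}$. As an application, these cones have no conic representation over any finite product of hyperbolicity cones, three dimensional cones and cones over strictly convex bodies. This contains Scheiderer's theorem that they have no semi-definite representation.

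**Key-words:** Second order regularity, second order tangent sets, sensitivity analysis, extended formulations, moment cones, semi-definite programming, hyperbolicity cones, X-ray transform.

**AMS subject classifications:** 49J52, 52A20, 90C22, 90C31.

## 1 Introduction

In this paper we study which convex constraints can be made second order regular by introducing additional variables. Bonnans, Cominetti and Shapiro [3] expanded the optimal value and the optimal solutions of the parametric problem

$$(P_u)\qquad \operatorname*{Min}_x\ f(x,u)\quad\text{subject to}\quad G(x,u)\in K$$

under a geometric assumption on the closed convex set $K$, called *second order regularity*. The same assumption closes the gap between necessary and sufficient second order conditions [4], and makes the metric projection onto $K$ directionally differentiable [3, Theorem 7.2]. It holds for polyhedra and for the cone $\mathcal S^p_+$ of positive semi-definite matrices.

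The assumption depends on how the problem is written. If $K=\pi(S)$ with $\pi$ affine, the constraint may be replaced by $G(x,u)=\pi(w)$, $w\in S$. We call a finite dimensional closed convex set $S$ with this property a *lift* of $K$, and a *regular lift* if it is second order regular at all of its points. Does every convex body have a regular lift?

We have not found this question in the literature. Kiselman [12] studied how much smoothness the projection of a smooth convex body retains, and there is a large theory of lifts by slices of prescribed cones (see [8]). Spectrahedra are second order regular, so every semi-definite representation gives a regular lift. This covers the closed convex semialgebraic subsets of the plane [22]. On the other hand, Scheiderer [21] proved that moment cones have no semi-definite representation outside Hilbert's cases, and further examples were given in [2, 7]. These proofs rest on sums of squares, and do not apply to other second order regular sets. Saunderson's obstruction [20] applies to products of more general cones, but needs a bound on the length of their chains of faces.

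The following example shows what a lift can achieve.

EXAMPLE. Let $K=\{x\in\mathbb R^2: x_2\ge |x_1|^{3/2}\}$. The direction $(1,0)$ is tangent to $K$ at the origin, and the distance from $(t,0)$ to $K$ is of order $t^{3/2}$. The corresponding second order tangent set is empty, so $K$ is not second order regular. However, $K$ is the projection of the set of $(x_1,x_2,a,b)$ satisfying

$$|x_1|\le a,\qquad \begin{pmatrix}x_2&a\\ a&b\end{pmatrix}\succeq0,\qquad \begin{pmatrix}a&b\\ b&1\end{pmatrix}\succeq 0 .$$

This system is strictly feasible, so it defines a regular lift. The difficulty disappears because $(1,0)$ is not the image of a tangent direction of the lift at the origin.

Our first result (Theorem 3.1) is that every compact convex subset of the plane, and every strictly convex body in any dimension, has a compact regular lift. Nothing is assumed about the smoothness of the boundary.

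Our second result (Theorem 5.1) is that a singularity like the one in the example can survive in *every* lift, when it occurs along a sufficiently rich family of faces. This happens for moment cones, and we determine exactly which of them have a regular lift (Theorem 6.1). It also happens for the cone of nonnegative polynomials of degree at most $d$ in $n$ variables when $n\ge5$ and $d\ge 6$, and for the cone of separable operators on $\mathbb C^4\otimes\mathbb C^4$. Together the two results exclude conic representations of these sets that mix hyperbolicity cones of arbitrary degree with exponential, power and $\ell_p$ cones (Theorem 6.2).

The positive result uses Assouad's embedding theorem [1] to spread the singularities of $K$ over a fractal set, in the spirit of Whitney's example [25]. For the negative result we take from Scheiderer [21] and Fawzi [7] the idea of centering a nonnegative form that is not a sum of squares at a generic point. Two steps are new. We use such a form to produce a tangent direction with an empty second order tangent set. And since a general lift offers no smooth selection, we recover smoothness from the incidence of points and lines.

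## 2 Preliminaries

This section fixes the terminology and collects the known facts that we use.

### 2.1 Basic notation

Spaces are finite dimensional and Euclidean unless stated otherwise. A *convex body* is a compact convex set with nonempty interior. It is *strictly convex* if its boundary contains no segment. A set is *polyhedral near* $y$ if it coincides with a convex polyhedron in a neighborhood of $y$.

For a closed convex set $S$ and $y\in S$, we write $T_S(y)$ and $N_S(y)$ for the tangent and normal cones, which are polar to each other. For $z\in T_S(y)$ the second order tangent set is

$$T^2_S(y,z):=\{w:\ \operatorname{dist}(y+tz+\tfrac12t^2w,S)=o(t^2)\ \text{ as } t\downarrow0\}.$$

### 2.2 Second order regularity

**Definition 2.1** ([3]) *The set $S$ is second order regular at $y$ if, for every $z\in T_S(y)$ and every sequence $y+t_kz+\frac12t_k^2w_k\in S$ with $t_k\downarrow0$ and $t_kw_k\to0$, one has $\operatorname{dist}(w_k,T_S^2(y,z))\to0$.*

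We shall say "regular" for short. Sequences of this kind exist for every tangent direction. Hence a set that is regular at all of its points has nonempty second order tangent sets, and

$$\operatorname{dist}(y+tz,S)=O(t^2)\qquad\text{for all } y\in S,\ z\in T_S(y).\tag{2.1}$$

Regularity is a local property and passes to Cartesian products. It holds for polyhedra, for $\mathcal S_+^p$, and for any closed convex cone at the origin (see [4, 5]). We also use the following chain rule [5, Proposition 3.88]. If $G$ is of class $C^2$, the set $C$ is regular at $G(y)$, and Robinson's constraint qualification holds at $y$, then $G^{-1}(C)$ is regular at $y$. The qualification holds in particular when $DG(y)$ is onto.

**Lemma 2.1** *Let $A,A'$ be closed convex sets containing $y$. Suppose that, as $w\to y$, we have $\operatorname{dist}(w,A')=o(\|w-y\|^2)$ for $w\in A$ and $\operatorname{dist}(w,A)=o(\|w-y\|^2)$ for $w\in A'$. Then $T_A(y)=T_{A'}(y)$, and $A$ is regular at $y$ if and only if $A'$ is.*

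**Proof.** Along any path $y+O(t)$, the distances to $A$ and to $A'$ differ by $o(t^2)$. So the two sets have the same tangent cone and the same second order tangent sets at $y$. A sequence as in Definition 2.1 for one set becomes such a sequence for the other after changing $w_k$ by $o(1)$. ■

### 2.3 Lines, category and averages

Let $n\ge2$. By a *line* in $\mathbb R^n$ we always mean a set $\{(s,b+sm):s\in\mathbb R\}$ with $m,b\in\mathbb R^{n-1}$. We identify it with $(m,b)$ and call $m$ its slope. The line of slope $m$ through $x$ is denoted by $\lambda(x,m)$. A *box* is a product $X\times\Theta$ of nonempty open balls $X\subset\mathbb R^n$ and $\Theta\subset\mathbb R^{n-1}$.

A property holds for *generic* elements of an open set if it holds outside a meager subset. The maps $(x,m)\mapsto x$ and $\lambda$ are continuous and open, so preimages of meager sets under them are meager. The Kuratowski–Ulam theorem [11, Theorem 8.41] states that generic sections of a meager subset of a product of Euclidean spaces are meager. It has the following consequences.

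(C1) If $Z\subset\mathbb R^n\times\mathbb R^{n-1}$ is meager, then $\{m:(x,m)\in Z\}$ is meager for generic $x$. Also, $\{x\in L:(x,m)\in Z\}$ is meager in $L$ for generic lines $L=(m,b)$.

(C2) If $Z\subset\mathbb R^n$ is meager, then $Z\cap L$ is meager in $L$ for generic $L$. Moreover, for *every* $x$, this holds for $L=\lambda(x,m)$ with generic $m$.

For the last assertion one uses the coordinates $(s,m)\mapsto x+s(1,m)$, $s\ne0$.

Let $H^\alpha$ denote the $L^2$ Sobolev spaces. The X-ray transform of a continuous function with compact support is $Rf(m,b):=\int f(s,b+sm)\,ds$. For $\alpha\in\mathbb R$, $\Theta$ bounded, and $f$ supported in a fixed ball,

$$\int_\Theta\|Rf(m,\cdot)\|^2_{H^{\alpha+1/2}}\,dm\le C\|f\|^2_{H^\alpha}\tag{2.2}$$

(cf. [16, Theorem II.5.1]). Indeed, the Fourier transform of $Rf(m,\cdot)$ at $\eta$ is $\hat f(-\langle m,\eta\rangle,\eta)$, and

$$\int_\Theta|\hat f(-\langle m,\eta\rangle,\eta)|^2dm\le \frac{C}{\|\eta\|}\int_{|\xi|\le C\|\eta\|}|\hat f(\xi,\eta)|^2d\xi .$$

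This handles $\|\eta\|\ge1$. On bounded sets $|\hat f|\le C\|f\|_{H^\alpha}$, because the support is fixed.

By duality, (2.2) with $-\alpha-\frac12$ in place of $\alpha$ shows that, for a continuous function $h$ of lines,

$$\int_\Theta\|h(m,\cdot)\|_{H^\alpha}^2dm<\infty\quad\Longrightarrow\quad \int_\Theta h(\lambda(\cdot,m))\,dm\in H^{\alpha+1/2}_{\rm loc}(\mathbb R^n).\tag{2.3}$$

Finally, let $\alpha>0$ and let $\Phi$ be smooth with $\Phi(0)=0$. For bounded vector valued $f\in H^\alpha$ we have the Moser estimate [24, Chapter 13]

$$\|\Phi\circ f\|_{H^\alpha}\le C\|f\|_{H^\alpha},\tag{2.4}$$

where $C$ depends on $f$ only through a bound for $\|f\|_\infty$.

## 3 Existence of regular lifts

We begin by showing that a lift only needs to be regular along a convex subset that is mapped onto $K$.

**Proposition 3.1** *Let $A$ be a convex body and $D\subset A$ a nonempty compact convex set. If $A$ is regular at every point of $D$, then there is a convex body $S$ with $D\subset S\subset A$ that is regular at all of its points.*

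**Proof.** We may assume $0\in\operatorname{int}A$. We may also assume $0\in D$, since the points added by passing to $\operatorname{conv}(D\cup\{0\})$ are interior to $A$. Let $g$ be the gauge of $A$, let $\rho:=\operatorname{dist}(\cdot,D)$, and consider the convex bodies

$$A_i:=\{w: g(w)+i\rho(w)^3\le1\},\qquad i=1,2 .$$

Then $D\subset A_2\subset A_1\subset A$. The function $g+2\rho^3$ is convex and vanishes at $0$, so $w/(1+2\rho(w)^3)\in A_2$ for all $w\in A$. Therefore $\operatorname{dist}(w,A_2)\le C\rho(w)^3$ on $A$. By Lemma 2.1, every closed convex set between $A_2$ and $A$ is regular at the points of $D$, and has the same normal cones there as $A$.

A point $w\in\partial A_1\setminus D$ does not belong to $A_2$. Let $\bar w$ be its projection onto $A_2$. The half-space

$$E_w:=\{w':\langle w-\bar w,w'-\bar w\rangle\le0\}$$

contains $A_2$ but not $w$. For each integer $j$, cover the compact set $\partial A_1\cap\{2^{-j}\le\rho\le2^{1-j}\}$ by the complements of finitely many $E_w$, with $w$ in that set. This gives a sequence $(w_k)$ that is either finite or satisfies $\rho(w_k)\to0$. Put

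$$S:=A_1\cap\bigcap_kE_{w_k}.$$

Then $A_2\subset S\subset A$ and $S\setminus D\subset\operatorname{int}A_1$.

It remains to show that $S$ is polyhedral near any $y\in S\setminus D$. If it is not, then $\operatorname{dist}(y,\partial E_{w_k})\to0$ along a subsequence. Since $\|w_k-\bar w_k\|\le\rho(w_k)$, we may assume that $\bar w_k$ converges to some $w^*\in D$, and that the outer unit normals of $E_{w_k}$ converge to some $\nu$. Then $\nu\in N_{A_2}(w^*)=N_A(w^*)$ and $\langle\nu,y-w^*\rangle=0$. This contradicts $y\in\operatorname{int}A$. ■

The next step removes the singularity at one point. Let $K\subset\mathbb R^n$ be a convex body. For $a\in K$, let $\kappa_a$ be the convex envelope on $K$ of the function $\|\cdot-a\|^{1/3}$:

$$\kappa_a(x):=\min\Big\{\sum_i\theta_i\|x_i-a\|^{1/3}:\ x=\sum_i\theta_ix_i,\ x_i\in K,\ \theta_i\ge0,\ \sum_i\theta_i=1\Big\}.$$

This function is convex, lower semicontinuous, bounded and nonnegative, and $\kappa_a(a)=0$. Since the cube root is subadditive,

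$$|\kappa_a(x)-\kappa_b(x)|\le\|a-b\|^{1/3}.\tag{3.1}$$

Let $C_a$ be the closure of the cone generated by $\{(x-a,\tau):x\in K,\ \tau\ge\kappa_a(x)\}$. The epigraph of $\kappa_a$, translated to the origin, agrees with this cone up to third order.

**Lemma 3.1** *If $(x-a,\tau)\in C_a$, then there is $\tilde x\in K$ with $\kappa_a(\tilde x)\le\tau$ and $\|\tilde x-x\|\le\tau^3$.*

**Proof.** By compactness and lower semicontinuity, it suffices to treat the case where

$$x-a=\sum_i\theta_i(x_i-a),\qquad \tau\ge\sum_i\theta_ir_i,\qquad \tau>0,$$

with $x_i\in K$, $\theta_i\ge0$ and $r_i:=\|x_i-a\|^{1/3}$. Let $I:=\{i:r_i\ge\tau\}$. Then $\sum_{i\in I}\theta_i\le1$. So $\tilde x:=a+\sum_{i\in I}\theta_i(x_i-a)$ belongs to $K$, and $\kappa_a(\tilde x)\le\tau$. Finally,

$$\|\tilde x-x\|\le\sum_{i\notin I}\theta_ir_i^3\le\tau^2\sum_i\theta_ir_i\le\tau^3.\qquad ■$$

We now treat all the points $a$ at once.

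**Theorem 3.1** *Let $K\subset\mathbb R^n$ be a compact convex set that is polyhedral near each of its non-extreme points. Then $K$ has a compact regular lift, whose dimension is bounded in terms of $n$. This applies to every compact convex subset of the plane and to every strictly convex body.*

**Proof.** Working in the affine hull, we may assume that $K$ is a convex body. By Assouad's theorem [1], the space $\mathbb R^n$ with the metric $\|a-b\|^{1/9}$ has a bi-Lipschitz embedding $\zeta$ into some $\mathbb R^q$. After multiplying $\zeta$ by a constant we have

$$\|\zeta(a)-\zeta(b)\|^3\ge4\|a-b\|^{1/3}.\tag{3.2}$$

Let $B$ be a closed ball containing $\zeta(K)$ in its interior, and let $\mu:=1+3\operatorname{diam}B$. On $K\times B$ define

$$F(x,u):=\mu\|u\|^2+\sup_{b\in K}\big\{\kappa_b(x)-\|u-\zeta(b)\|^3\big\}.$$

The function $F$ is bounded and lower semicontinuous. The Hessian of $\|u\|^3$ has norm $6\|u\|$, so $F(x,u)-\|u\|^2$ is convex. For every $a\in K$ we have

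$$\big|F(x,u)-\mu\|u\|^2-\kappa_a(x)\big|\le\|u-\zeta(a)\|^3.\tag{3.3}$$

The lower bound for $F$ follows by taking $b=a$. The upper bound follows from (3.1) and (3.2), which give

$$\kappa_b(x)-\kappa_a(x)\le\tfrac14\|\zeta(a)-\zeta(b)\|^3\le\|u-\zeta(a)\|^3+\|u-\zeta(b)\|^3 .$$

Consider the convex body

$$A:=\{(x,u,s)\in K\times B\times\mathbb R:\ F(x,u)\le s\le1+\sup F\}.$$

By (3.3) it contains the points $\gamma(a):=(a,\zeta(a),\mu\|\zeta(a)\|^2)$, $a\in K$, which lie on the graph of $F$. Let $D:=\operatorname{conv}\gamma(K)$, a compact set. The projection $(x,u,s)\mapsto x$ maps both $A$ and $D$ onto $K$. By Proposition 3.1 it is enough to prove that $A$ is regular at every point of $D$.

Consider first a point $\gamma(a)$. The map $\Psi(x,u,s):=(x-a,s-\mu\|u\|^2)$ is a submersion that vanishes at $\gamma(a)$. The set $A':=\Psi^{-1}(C_a)$ is convex, because $(0,1)\in C_a$, and it is regular at $\gamma(a)$ by the chain rule. Let $(x,u,s)$ be at a small distance $r$ from $\gamma(a)$. If this point is in $A$, then $(x,u,s+r^3)\in A'$ by (3.3). If it is in $A'$, we apply Lemma 3.1 with $\tau=s-\mu\|u\|^2=O(r)$. Together with (3.3), this gives $(\tilde x,u,s+r^3)\in A$ with $\|\tilde x-x\|=O(r^3)$. By Lemma 2.1, $A$ is regular at $\gamma(a)$.

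Any other point of $D$ has the form $(x,u,s)=\sum_i\theta_i\gamma(a_i)$, with positive weights and with the $a_i$ not all equal. Then $x$ is not an extreme point of $K$. Since $\zeta$ is injective and $F-\|u\|^2$ is convex,

$$F(x,u)\le s+\|u\|^2-\sum_i\theta_i\|\zeta(a_i)\|^2<s .$$

The set $K\times B$ is polyhedral near $(x,u)$, and a finite convex function on a polytope is upper semicontinuous [19, Theorem 10.2]. Hence $A$ coincides with $K\times\mathbb R^{q+1}$ near $(x,u,s)$. It is polyhedral near that point, and therefore regular there. ■

REMARKS. Shapiro [23] constructed a compact convex set in the plane whose metric projection is not directionally differentiable. By Theorem 3.1 this set has a regular lift, and by [3, Theorem 7.2] the metric projection onto the lift is directionally differentiable everywhere. Thus conclusions drawn in the lifted space need not descend to $K$.

The exact equality $\pi(S)=K$ is essential in the definition of a lift. The interior of any convex body is the projection of the epigraph of a smooth convex barrier, and such an epigraph is regular.

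## 4 Rigidity along lines

The lifts just constructed are built over a fractal copy of $K$. To exclude all regular lifts of a set, we must therefore deal with selections that have no smoothness. In this section we show that linear relations holding along lines are nevertheless governed by a smooth family of subspaces. We pass from category to continuity and then to differentiability, as is customary in the regularity theory of functional equations [10].

We identify a subspace of $\mathbb R^N$ with its orthogonal projector. A subspace valued map $E$ on a metric space is *lower semicontinuous* if $p_k\to p$ and $e\in E(p)$ imply $\operatorname{dist}(e,E(p_k))\to0$. Near a point where its dimension is maximal, such a map has constant dimension and is continuous.

A *field* on an open ball $X\subset\mathbb R^n$ is a continuous map $U$ from a set $\Gamma\subset X$, with $X\setminus\Gamma$ meager, to the subspaces of $\mathbb R^N$ of a fixed positive dimension. It is *of class $H^\alpha$* if $\Gamma=X$ and its projector belongs to $H^\alpha_{\rm loc}(X)$. In particular, class $H^0$ just means $\Gamma=X$. For a line $L$ we put

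$$V(L):=\sum_{x\in L\cap\Gamma}U(x).$$

**Lemma 4.1** *Let $X\times\Theta$ be a box and $U$ a field on $X$. There exist a box $X'\times\Theta'\subset X\times\Theta$ and a field $W$ of class $H^0$ on $X'$ such that $U(x)\subset W(x)$ for all $x\in\Gamma\cap X'$, and*

$$W(x)\subset V(\lambda(x,m))\qquad\text{for generic }(x,m)\in X'\times\Theta'.$$

*If $U$ is of class $H^\alpha$, $\alpha\ge0$, then $W$ can be chosen of class $H^{\alpha+1}$.*

**Proof.** Call a line $L$ *good* if $L\cap(X\setminus\Gamma)$ is meager in $L$. By (C2), generic lines are good, and the good lines through any given point have a dense set of slopes.

If good lines $L_k$ converge to $L$, then each point of $L\cap\Gamma$ is a limit of points of $L_k\cap\Gamma$. Hence $V$ is lower semicontinuous on the good lines. Choose a good line $L_0$ in the open set $\lambda(X\times\Theta)$ for which $l:=\dim V(L_0)$ is maximal. On the good lines in a small neighborhood $\Lambda$ of $L_0$, the map $V$ is continuous and has dimension $l$.

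Take a box $X'\times\Theta'\subset X\times\Theta$ that is mapped into $\Lambda$ by $\lambda$. For every $x\in X'$ define

$$W(x):=\bigcap\{V(\lambda(x,m)):\ m\in\Theta',\ \lambda(x,m)\text{ good}\}.$$

The required inclusions hold by construction. If $x_k\to x$, then each good line through $x$ with slope in $\Theta'$ is a limit of good lines through $x_k$ with slopes in $\Theta'$. Therefore $W^\perp$, which is the sum of the corresponding spaces $V^\perp$, is lower semicontinuous on the whole of $X'$. We replace $X'$ by a small ball around a point where $\dim W^\perp$ is maximal. Then $W$ is continuous and has constant dimension. This proves the first assertion.

Suppose now that $U$ is of class $H^\alpha$, with projector $\Pi$. All lines are then good. Choose a nonnegative $\chi\in C_c^\infty(X)$ that is positive at finitely many points $x\in L_0$ whose spaces $U(x)$ span $V(L_0)$. The matrix function

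$$A:=R(\chi\Pi)$$

is bounded, continuous and positive semi-definite. The range of $A(L)$ is contained in $V(L)$, and $A(L_0)$ has rank $l$. So, if $\Lambda$ is small enough, the range of $A(L)$ equals $V(L)$ for all $L\in\Lambda$.

Near $A(L_0)$, the spectral projector associated with the $l$ largest eigenvalues is a smooth function of a symmetric matrix. Using a cutoff, we obtain a smooth map $\Phi$ with $\Phi(0)=0$ such that $\Phi(A(L))$ is the projector onto $V(L)$ for $L\in\Lambda$, again for $\Lambda$ small enough. We construct $W$ with this choice of $\Lambda$. By (2.2) and (2.4),

$$\int_{\Theta'}\|\Phi(A(m,\cdot))\|^2_{H^{\alpha+1/2}}dm<\infty .$$

By (2.3), the continuous matrix function

$$B(x):=\int_{\Theta'}\big[I-\Phi(A(\lambda(x,m)))\big]dm$$

belongs to $H^{\alpha+1}_{\rm loc}$. For $x\in X'$ its kernel is $W(x)$, which has constant dimension. So the projector onto $W(x)$ is locally a smooth function of $B(x)$. By (2.4) it belongs to $H^{\alpha+1}_{\rm loc}$. ■

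Let $\Omega\subset\mathbb R^n$ be an open ball, $n\ge2$. Let $\sigma:\Omega\to\mathbb R^N\setminus\{0\}$ be a map that is continuous at generic points, and let $\Gamma_0$ be the set of its points of continuity. For a line $L$, denote by $\mathcal N(L)$ the set of $g\in\mathbb R^N$ such that, for some constant $C$ depending on $g$,

$$\langle g,\sigma(x)\rangle=0\ \text{ on }L\cap\Omega,\qquad \langle g,\sigma(x)\rangle\ge-C\operatorname{dist}(x,L)^2\ \text{ on }\Omega.\tag{4.1}$$

If $\sigma$ were smooth, these functions would vanish on $L\cap\Omega$ together with their gradients. The next result is a substitute for this fact.

**Proposition 4.1** *For every integer $j\ge1$ there exist a box $X\times\Theta$ with $X\subset\Omega$, and a $C^j$ map $P$ from $X$ to the orthogonal projectors of $\mathbb R^N$, such that:*

*(i) $P(x)\sigma(x)=\sigma(x)$ for all $x\in\Gamma_0\cap X$.*

*(ii) For generic $L\in\lambda(X\times\Theta)$ and every $g\in\mathcal N(L)$, the map $x\mapsto P(x)g$ and its first derivatives vanish on $L\cap X$.*

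**Proof.** Let $X\times\Theta$ be a box with $X\subset\Omega$, and let $U$ be a field on $X$. Call the triple $(X,\Theta,U)$ *admissible* if $\sigma(x)\in U(x)$ for generic $x\in X$, and

$$U(x)\perp\mathcal N(\lambda(x,m))\qquad\text{for generic }(x,m)\in X\times\Theta .$$

The field $\mathbb R\sigma(x)$ gives an admissible triple. We choose an admissible triple with $\dim U$ maximal.

By (C1) and the continuity of $U$ on its domain, admissibility implies

$$V(L)\perp\mathcal N(L)\qquad\text{for generic }L\in\lambda(X\times\Theta).\tag{4.2}$$

Hence the triple $(X',\Theta',W)$ given by Lemma 4.1 is admissible, and again has maximal dimension. We apply the lemma finitely many times and use the Sobolev embedding theorem. In this way we may assume that $U$ is defined on all of $X$ and that its projector $\Pi$ is of class $C^{j+1}$. By continuity, $\Pi\sigma=\sigma$ on $\Gamma_0\cap X$.

Let $L$ satisfy (4.2), and let $g\in\mathcal N(L)$ and $x\in L\cap\Gamma_0\cap X$. Then $\Pi(x)g=0$. Given $h\in\mathbb R^n$, choose points $x_k=x+t_kh_k\in\Gamma_0$ with $t_k\downarrow0$ and $h_k\to h$. By (4.1),

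$$\big\langle g,(\Pi(x_k)-\Pi(x))\sigma(x_k)\big\rangle=\langle g,\sigma(x_k)\rangle\ge-Ct_k^2\|h_k\|^2 .$$

We divide by $t_k$ and pass to the limit. Since $h$ is arbitrary, we find that $g$ is orthogonal to each of the vectors

$$\tau_i(x):=\partial_i\Pi(x)\,\sigma(x),\qquad i=1,\dots,n .$$

Suppose that $\tau_i(x)\notin U(x)$ at some $x\in\Gamma_0\cap X$. Then $U+\mathbb R\tau_i$ is a field on a ball around $x$, and by what we have just proved it gives an admissible triple. This contradicts maximality. Thus $\tau_i=\Pi\tau_i=\Pi(\partial_i\Pi)\Pi\sigma$ on $\Gamma_0\cap X$. Differentiating $\Pi^2=\Pi$ gives $\Pi(\partial_i\Pi)\Pi=0$, so $\tau_i=0$ there.

Consequently, for $x\in\Gamma_0\cap X$, the vector $\sigma(x)$ lies in the common kernel of $I-\Pi(x)$ and $\partial_1\Pi(x),\dots,\partial_n\Pi(x)$. Replace $X$ by a smaller ball on which this kernel has constant dimension, and let $P(x)$ be the projector onto it. Then $P$ is of class $C^j$ and satisfies (i). Moreover $P=P\Pi$ and $P\,\partial_i\Pi=0$, whence

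$$Pg=P\,\Pi g,\qquad \partial_i(Pg)=(\partial_iP)\,\Pi g .$$

If $L$ satisfies (4.2) and $g\in\mathcal N(L)$, then $\Pi g$ vanishes on $L\cap X$. This proves (ii). ■

## 5 An obstruction to regular lifts

We use the following variants of the forms of Motzkin [15] and of Choi and Lam [6]:

$$M_k(\ell_1,\dots,\ell_k,\varepsilon):=\ell_1^2\cdots\ell_k^2\,(\ell_1^2+\dots+\ell_k^2-\varepsilon^2)+\varepsilon^{2k+2},$$

$$Q(\ell_1,\ell_2,\ell_3,\varepsilon):=\ell_1^2\ell_2^2+\ell_2^2\ell_3^2+\ell_3^2\ell_1^2-\varepsilon\,\ell_1\ell_2\ell_3+\varepsilon^4 .$$

Both are nonnegative. For $M_k$, note that $\sum_i\ell_i^2<\varepsilon^2$ implies $\ell_1^2\cdots\ell_k^2\le\varepsilon^{2k}$. For $Q$, use the arithmetic-geometric mean inequality.

Let $K$ be a convex set, $\Omega\subset\mathbb R^n$ an open ball, and $\varphi:\Omega\to K$ a continuous map. We say that a family of functions on $\Omega$, indexed by $\varepsilon\in(0,1]$, is *supported* if it can be written as $f_\varepsilon\circ\varphi$, where the $f_\varepsilon$ are affine, nonnegative on $K$, and have uniformly bounded gradients.

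**Theorem 5.1** *Suppose that one of the following holds.*

*(a) $n=2$, and for some $k\ge2$ the family $M_k(\ell_1,\dots,\ell_k,\varepsilon)$ is supported for all functions of the form $\ell_i(x)=x_2-m_ix_1-b_i$. In this case let $\beta:=1+1/k$.*

*(b) $n=3$, and the family $Q(\ell_1,\ell_2,\ell_3,\varepsilon)$ is supported for every system $(\ell_1,\ell_2,\ell_3)$ of affine coordinates on $\mathbb R^3$. In this case let $\beta:=4/3$.*

*Then for every lift $S$ of $K$ there exist $y\in S$, $z\in T_S(y)$ and $c>0$ such that*

$$\operatorname{dist}(y+tz,S)\ge c\,t^\beta\qquad\text{for all small }t>0.\tag{5.1}$$

*In particular $T_S^2(y,z)=\emptyset$, and $K$ has no regular lift.*

**Proof.** Put $(r,d):=(2k,2k+2)$ in case (a) and $(r,d):=(3,4)$ in case (b), so that $\beta=d/r$. Let $K=\pi(S)$. Replacing $S$ by $S\times\{1\}$, we may assume that $S$ lies in a hyperplane $\{w\in\mathbb R^N:\langle e,w\rangle=1\}$.

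*Choice of a point and of lines.* Let $\sigma(x)$ be the point of least norm in $S\cap\pi^{-1}(\varphi(x))$. Since $S$ is closed, the function $\|\sigma\|$ is lower semicontinuous, and so it is continuous at generic points. At such a point $\sigma$ is continuous as well, by uniqueness of the point of least norm. We apply Proposition 4.1 with $j=r+1$.

By (C1) there is a point $x_0\in\Gamma_0\cap X$ such that the conclusion of Proposition 4.1(ii) holds for the lines $\lambda(x_0,m)$ with generic $m\in\Theta$. Among these lines we choose finitely many lines $L_i$ as follows. In case (a) we take $k$ distinct lines, and let $\ell_i=0$ be their equations, in the form given in (a). In case (b) we take three lines with independent directions, and let $(\ell_1,\ell_2,\ell_3)$ be affine coordinates having them as axes.

In both cases the corresponding supported family can be written as

$$f_\varepsilon\circ\varphi=p_1-\varepsilon^{d-r}p_0+\varepsilon^d.\tag{5.2}$$

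Here $p_0$ and $p_1$ are homogeneous in $x-x_0$, of degrees $r$ and $d$, and they vanish together with their gradients on every $L_i$. Explicitly, $p_0=\ell_1^2\cdots\ell_k^2$ in case (a), and $p_0=\ell_1\ell_2\ell_3$ in case (b).

Consider any homogeneous polynomial in $x-x_0$, of degree $s\le r$, that vanishes together with its gradient on every $L_i$. It is a constant multiple of $p_0$. Indeed, in case (a) it is divisible by every $\ell_i^2$. In case (b) it contains no monomial $\ell_i^s$ or $\ell_i^{s-1}\ell_{i'}$, which leaves only $\ell_1\ell_2\ell_3$.

Let $\mathcal N:=\bigcap_i\mathcal N(L_i)$ and $g\in\mathcal N$. By Proposition 4.1(ii), the preceding observation applies to the homogeneous Taylor components of $P(\cdot)g$ at $x_0$. Hence, for some vector $c_g$,

$$P(x)g=p_0(x)\,c_g+O(\|x-x_0\|^{r+1}).\tag{5.3}$$

*Construction of the tangent direction.* Fix $h$ with $p_0(x_0+h)=1$, and put

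$$z_0:=\frac1{r!}\,\frac{d^r}{dt^r}\Big|_{t=0}P(x_0+th)\,\sigma(x_0).$$

By (5.3) and the symmetry of $P$, we have $\langle g,z_0\rangle=\langle c_g,\sigma(x_0)\rangle$ for $g\in\mathcal N$. Choose points $x_l=x_0+t_lh_l\in\Gamma_0\cap X$, $l\ge1$, with $t_l\downarrow0$ and $h_l\to h$. Proposition 4.1(i) gives $\langle g,\sigma(x_l)\rangle=\langle P(x_l)g,\sigma(x_l)\rangle$. Since $\sigma$ is continuous at $x_0$, it follows from (5.3) that

$$\langle g,z_0\rangle=\lim_{l\to\infty}t_l^{-r}\langle g,\sigma(x_l)\rangle\qquad\text{for all }g\in\mathcal N.\tag{5.4}$$

Select finitely many of the vectors $\sigma(x)$, $x\in\Omega\cap\bigcup_iL_i$, that span the same space as all of them. Let $y\in S$ be their average, and put

$$z:=z_0-\langle e,z_0\rangle\,y .$$

Then $\langle e,z\rangle=0$. For $g\in\mathcal N$ we have $\langle g,y\rangle=0$, and hence $\langle g,z\rangle=\langle g,z_0\rangle$.

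Let $\nu\in N_S(y)$ and $g:=\langle\nu,y\rangle e-\nu$. The function $\langle g,\cdot\rangle$ is nonnegative on $S$ and vanishes at $y$. So it vanishes at the selected vectors, and therefore at $\sigma(x)$ for all $x\in\Omega\cap\bigcup_iL_i$. Thus $g\in\mathcal N$, and (5.4) gives $-\langle\nu,z\rangle=\langle g,z_0\rangle\ge0$. Since $\nu$ was arbitrary, $z\in T_S(y)$.

*The estimate.* Let $g_\varepsilon$ be the vector with $\langle g_\varepsilon,w\rangle=f_\varepsilon(\pi(w))-\varepsilon^d$ whenever $\langle e,w\rangle=1$. By (5.2) we have $\langle g_\varepsilon,\sigma\rangle=p_1-\varepsilon^{d-r}p_0$. As $\Omega$ is bounded, this function satisfies (4.1) for every $L_i$, so $g_\varepsilon\in\mathcal N$. Formula (5.4) now gives $\langle g_\varepsilon,z\rangle=-\varepsilon^{d-r}$, whence

$$f_\varepsilon(\pi(y+tz))=\varepsilon^d-t\,\varepsilon^{d-r}.$$

For $\varepsilon=(t/2)^{1/r}$ the right hand side equals $-(t/2)^\beta$. The functions $f_\varepsilon\circ\pi$ are nonnegative on $S$ and have a common Lipschitz constant, so (5.1) follows. Since $\beta<2$, the set $T^2_S(y,z)$ is empty. ■

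REMARKS. Only property (2.1) is contradicted. The theorem therefore also excludes lifts that are parabolically derivable, in the sense of [14], at every point and in every tangent direction.

If $S$ and $\varphi$ are semialgebraic, then so is $\sigma$, and it is smooth on some ball. In that case Proposition 4.1 is immediate, with $P(x)$ the projector onto $\mathbb R\sigma(x)$. Section 4 is needed only for general lifts.

## 6 Applications and examples

We first verify the assumptions of Theorem 5.1 for three families of cones. We then draw the consequences for the formulation of convex problems.

### 6.1 Moment cones

Let $\mathcal P_{n,d}$ be the space of real polynomials of degree at most $d$ on $\mathbb R^n$, and let $\mathcal P^+_{n,d}$ be the cone of nonnegative ones. Denote its dual cone by $\mathcal M_{n,d}$. This is the closed convex cone generated by the evaluations $\delta_x$, $x\in\mathbb R^n$, that is, the closure of the cone of truncated moment sequences.

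**Theorem 6.1** *Let $K\subset\mathcal M_{n,d}$ be a convex set that contains $\delta_x$ for all $x$ in a nonempty open subset of $\mathbb R^n$.*

*(i) If $n\ge2$ and $d\ge2k+2$ with $k\ge2$, then every lift of $K$ has a tangent ray satisfying (5.1) with $\beta=1+1/k$.*

*(ii) If $n\ge3$ and $d\ge4$, then the same holds with $\beta=4/3$.*

*Consequently, for even $d\ge2$, the cone $\mathcal M_{n,d}$ has a regular lift if and only if $n=1$, or $d=2$, or $(n,d)=(2,4)$.*

**Proof.** Fix all coordinates of $x$ except the first two in case (i), or the first three in case (ii), and let $\varphi$ be the resulting restriction of $x\mapsto\delta_x$ to a small ball. The polynomials $M_k(\ell,\varepsilon)$, respectively $Q(\ell,\varepsilon)$, belong to $\mathcal P^+_{n,d}$, and their coefficients are bounded for $\varepsilon\le1$. They define linear functions $f_\varepsilon$ that are nonnegative on $\mathcal M_{n,d}$. So Theorem 5.1 applies.

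For even $d\ge2$, the cases not covered by (i) and (ii) are the three listed. In those cases every nonnegative polynomial is a sum of squares [9]. Then $\mathcal M_{n,d}$ is defined by positive semi-definiteness of the moment matrix. This matrix is positive definite for a Gaussian measure, so $\mathcal M_{n,d}$ is itself regular by the chain rule. ■

EXAMPLE. The moments of degrees $1$ to $6$ of the probability measures on $[0,1]^2$ form a semialgebraic convex body in $\mathbb R^{27}$. By Theorem 6.1 it has no regular lift. In view of Theorem 3.1, the least dimension of a convex body without a regular lift lies between $3$ and $27$. We do not know its value.

### 6.2 Nonnegative polynomials and separable operators

Let $\mathrm{Sep}(p,q)$ be the convex cone generated by the Hermitian operators $(\xi\otimes\eta)(\xi\otimes\eta)^*$, with $\xi\in\mathbb C^p$ and $\eta\in\mathbb C^q$.

**Proposition 6.1** *The assumptions of Theorem 5.1 hold for $\mathcal P^+_{n,d}$ if $n\ge5$ and $d\ge6$, and for $\mathrm{Sep}(p,q)$ if $p,q\ge4$. Hence these cones have no regular lift.*

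**Proof.** For $x\in\mathbb R^2$, let $\varphi(x)$ be the polynomial

$$M_2(x_2-m_1x_1-b_1,\ x_2-m_2x_1-b_2,\ \varepsilon)$$

in the five variables $(m_1,b_1,m_2,b_2,\varepsilon)$. It belongs to $\mathcal P^+_{5,6}\subset\mathcal P^+_{n,d}$. Assumption (a) holds with $k=2$, the functions $f_\varepsilon$ being point evaluations.

For the second cone, let $x\in\mathbb R^3$, and let $\varphi(x)$ be the generator obtained by taking both $\xi$ and $\eta$ equal to $(1,x,0,\dots,0)$. Given affine coordinates $\ell$ on $\mathbb R^3$, we make real linear changes of coordinates in $\mathbb C^p$ and $\mathbb C^q$ so that these vectors have $\xi_0=\eta_0=1$ and $\xi_i=\eta_i=\ell_i(x)$ for $i=1,2,3$. For arbitrary $\xi,\eta$ put

$$a:=|\xi_1\eta_2|,\quad b:=|\xi_3\eta_2|,\quad c:=|\xi_1\eta_3|,\quad w:=|\xi_0\eta_0|,\quad \Delta:=|\xi_3\eta_0-\xi_0\eta_3| .$$

The expression

$$a^2+b^2+c^2+\Delta^2+\varepsilon^4w^2-\varepsilon\operatorname{Re}\big(\xi_1\eta_2\,\overline{\xi_3\eta_0}\big)$$

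is a Hermitian form in $\xi\otimes\eta$. So it defines a linear function $f_\varepsilon$ on Hermitian operators, and $f_\varepsilon\circ\varphi=Q(\ell,\varepsilon)$. We have $|\xi_3\eta_0|\le|\xi_3\eta_0\,\xi_0\eta_3|^{1/2}+\Delta$. Therefore, for $\varepsilon\le1$,

$$\varepsilon a|\xi_3\eta_0|\le\varepsilon\sqrt{abcw}+a\Delta\le\tfrac14(a^2+b^2+c^2+\varepsilon^4w^2)+\tfrac12(a^2+\Delta^2).$$

Thus $f_\varepsilon\ge0$ on $\mathrm{Sep}(p,q)$, and assumption (b) holds. ■

We do not claim that these ranges of parameters are optimal. For semi-definite lifts the exact ranges are known [7, 21].

### 6.3 Nonlinear and conic formulations

A homogeneous real polynomial $h$ is *hyperbolic* with respect to $e$ if $h(e)\ne0$ and, for every real $x$, all the roots of $s\mapsto h(x-se)$ are real. The smallest root $\lambda_{\min}(x)$ is a concave function of $x$, and the *hyperbolicity cone* is $\{x:\lambda_{\min}(x)\ge0\}$. The cone $\mathcal S^p_+$ is the case of the determinant.

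**Theorem 6.2** *Let $K$ satisfy the assumptions of Theorem 5.1, as do the sets in Theorem 6.1(i), (ii) and in Proposition 6.1. Then $K$ is not an affine image of any of the following sets.*

*(i) A convex set $G^{-1}(C)\subset\mathbb R^N$, where $C$ is a closed convex subset of a Banach space that is regular at all of its points, $G$ is of class $C^2$, and Robinson's constraint qualification holds at every point of $G^{-1}(C)$.*

*(ii) A set $(C_1\times\dots\times C_l)\cap\mathcal A$, where $\mathcal A$ is an affine subspace and each $C_i$ is a hyperbolicity cone, a closed convex cone of dimension at most three, or the cone over a strictly convex body.*

**Proof.** By Theorem 5.1 it suffices to show that each of these sets has a lift satisfying (2.1).

(i) Let $z$ be tangent to $G^{-1}(C)$ at $y$. Then $DG(y)z\in T_C(G(y))$, and the regularity of $C$ gives $\operatorname{dist}(G(y+tz),C)=O(t^2)$. Robinson's qualification implies metric regularity [5, Theorem 2.87], so $\operatorname{dist}(y+tz,G^{-1}(C))=O(t^2)$.

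(ii) Every face of a hyperbolicity cone is a hyperbolicity cone in its linear span [13]. Hence the faces of the listed cones are again in the list. Passing to the smallest face of the product that contains the intersection, we may assume that $\mathcal A$ meets the relative interior of the product.

We claim that each $C_i$ has a lift $S_i$ satisfying (2.1). Suppose first that $C_i$ is a hyperbolicity cone, and let $z$ be tangent to it at $y$. Since $\lambda_{\min}$ is locally Lipschitz, $\lambda_{\min}(y+tz)\ge-o(t)$. By Rellich's theorem (see [18, Theorem 2.2]), the roots of an analytic one-parameter family of monic real-rooted polynomials can be labelled analytically. So $\lambda_{\min}(y+tz)$ agrees with an analytic function for small $t\ge0$, and it is bounded below by $-ct^2$ for some $c$. Thus $y+tz+ct^2e\in C_i$, and we can take $S_i=C_i$.

Any other listed cone is either polyhedral, or the cone over a body to which Theorem 3.1 applies. In the latter case let $D$ be a compact regular lift of that body, and let $S_i:=\{(sw,s):w\in D,\ s\ge0\}$. This cone is regular at the origin. Elsewhere it is locally the preimage of $D$ under the submersion $(w,s)\mapsto w/s$, so it is regular there as well. This proves the claim.

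The product $S$ of the $S_i$ satisfies (2.1). An affine map sends the relative interior of a convex set onto the relative interior of its image. Hence the preimage $\mathcal A'$ of $\mathcal A$ contains a relative interior point $w_0$ of $S$. If $z$ is tangent to $S\cap\mathcal A'$ at $y$, then $y+tz$ lies in $\mathcal A'$ and in the affine hull of $S$, at distance $O(t^2)$ from $S$. Moving it by $O(t^2)$ towards $w_0$ brings it into $S\cap\mathcal A'$. So $S\cap\mathcal A'$ is a lift satisfying (2.1). ■

REMARK. Part (ii) needs no constraint qualification, and no bound on the number of factors or on their degrees. It allows semi-definite cones, exponential cones, three dimensional power cones with arbitrary real exponents, and $\ell_p$ cones with $1<p<\infty$, in any combination. For moment cones and semi-definite factors it reduces to Scheiderer's theorem [21]. The case of hyperbolicity cones is not a consequence of that theorem, since according to the recent preprints [17] some of these cones have no semi-definite representation.

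## References

[1] P. ASSOUAD, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France 111 (1983), pp. 429–448.

[2] M. BODIRSKY, M. KUMMER AND A. THOM, *Spectrahedral shadows and completely positive maps on real closed fields*, arXiv:2206.06312.

[3] J.F. BONNANS, R. COMINETTI AND A. SHAPIRO, *Sensitivity analysis of optimization problems under second order regular constraints*, Rapport de Recherche INRIA 2989 (1996); Math. Oper. Res. 23 (1998), pp. 806–831.

[4] J.F. BONNANS, R. COMINETTI AND A. SHAPIRO, *Second order optimality conditions based on parabolic second order tangent sets*, SIAM J. Optim. 9 (1999), p. 466 ff.

[5] J.F. BONNANS AND A. SHAPIRO, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[6] M.D. CHOI AND T.Y. LAM, *Extremal positive semidefinite forms*, Math. Ann. 231 (1977), pp. 1–18.

[7] H. FAWZI, *The set of separable states has no finite semidefinite representation except in dimension $3\times2$*, Comm. Math. Phys. 386 (2021), pp. 1319–1335.

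[8] J. GOUVEIA, P.A. PARRILO AND R.R. THOMAS, *Lifts of convex sets and cone factorizations*, Math. Oper. Res. 38 (2013), pp. 248–264.

[9] D. HILBERT, *Über die Darstellung definiter Formen als Summe von Formenquadraten*, Math. Ann. 32 (1888), pp. 342–350.

[10] A. JÁRAI, *Regularity Properties of Functional Equations in Several Variables*, Springer, New York, 2005.

[11] A.S. KECHRIS, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[12] C.O. KISELMAN, *How smooth is the shadow of a smooth convex body?*, J. London Math. Soc. 33 (1986), pp. 101–109.

[13] B.F. LOURENÇO, V. ROSHCHINA AND J. SAUNDERSON, *Hyperbolicity cones are amenable*, Math. Program. 204 (2024), pp. 753–764.

[14] A. MOHAMMADI, B.S. MORDUKHOVICH AND M.E. SARABI, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc. 374 (2021), pp. 1711–1763.

[15] T.S. MOTZKIN, *The arithmetic-geometric inequality*, in Inequalities (O. Shisha, ed.), Academic Press, New York, 1967, pp. 205–224.

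[16] F. NATTERER, *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.

[17] OPENAI, *Hyperbolicity cones without semidefinite lifts*, preprints forming result 095 of the repository github.com/openai/math, 2026.

[18] A. PARUSIŃSKI AND A. RAINER, *Perturbation theory of polynomials and linear operators*, arXiv:2308.01299.

[19] R.T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[20] J. SAUNDERSON, *Limitations on the expressive power of convex cones without long chains of faces*, SIAM J. Optim. 30 (2020), pp. 1033–1047.

[21] C. SCHEIDERER, *Spectrahedral shadows*, SIAM J. Appl. Algebra Geom. 2 (2018), pp. 26–44.

[22] C. SCHEIDERER, *Semidefinite representation for convex hulls of real algebraic curves*, SIAM J. Appl. Algebra Geom. 2 (2018), pp. 1–25.

[23] A. SHAPIRO, *Directionally nondifferentiable metric projection*, J. Optim. Theory Appl. 81 (1994), pp. 203–204.

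[24] M.E. TAYLOR, *Partial Differential Equations III: Nonlinear Equations*, Springer, New York, 1996.

[25] H. WHITNEY, *A function not constant on a connected set of critical points*, Duke Math. J. 1 (1935), pp. 514–517.
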